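# A direct proof of the Kim–Tuyen theorem on viscosity approximation with Meir-Keeler contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Kim and Tuyen on the strong convergence of a viscosity proximal iteration with a Meir-Keeler contraction to a common zero of finitely many accretive operators. As in their theorem, the space is reflexive and strictly convex with a uniformly Gâteaux differentiable norm, the operators have a common zero and satisfy a range condition, and the parameters satisfy the usual control conditions. The proof minimizes one convex function formed from weighted averages of distances to the iterates. It needs no implicit path, Banach limit or fixed point theorem, and the sunny nonexpansive retraction is obtained as a consequence.

**MSC:** 47H06; 47H09; 47H10; 47J25

**Keywords:** accretive operator; viscosity approximation; Meir-Keeler contraction; asymptotic center; sunny nonexpansive retraction

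## 1 Introduction

Let $E$ be a real smooth Banach space and let $j:E\to E^*$ be its normalized duality mapping, so that $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. An operator $A:E\to2^E$, with domain $D(A)$ and range $R(A)$, is *accretive* if
$$\langle u-v,j(x-y)\rangle\ge0\qquad\text{whenever } u\in Ax,\ v\in Ay.$$
We write $J^A=(I+A)^{-1}$ for its resolvent.

The proximal point algorithm of Martinet [1] and Rockafellar [2] seeks a zero of $A$ by iterating resolvents. Güler [3] showed that it may fail to converge strongly, even in a Hilbert space. Strong convergence can be restored by pulling each iterate slightly toward a fixed anchor, as in Halpern's method [4], or toward its image under a contraction, as in Moudafi's viscosity method [5]. Xu [6] studied such a regularization for one operator. For several operators, Zegeye and Shahzad [7] and Tuyen [8] used the mapping
$$S_N=a_0I+a_1J^{A_1}+\cdots+a_NJ^{A_N},\qquad a_i\in(0,1),\quad\sum_{i=0}^Na_i=1,\tag{1.1}$$
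with parameters $\{\alpha_n\}\subset(0,1)$ such that

- **(C1)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(C2)** $\sum_n|\alpha_n-\alpha_{n-1}|<\infty$ or $|\alpha_n-\alpha_{n-1}|/\alpha_n\to0$.

Kim and Tuyen extended these results to Meir-Keeler contractions. Their main theorem is the following.

**Theorem 1.1** ([9, Theorem 3.5]) *Let $E$ be a reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm, and let $C\subset E$ be a closed convex set with the fixed point property for nonexpansive mappings. Let $A_1,\dots,A_N$ be accretive operators such that*
$$S:=\bigcap_{i=1}^NA_i^{-1}0\ne\emptyset,\qquad\overline{D(A_i)}\subset C\subset\bigcap_{r>0}R(I+rA_i)\quad(1\le i\le N).\tag{1.2}$$
*If $\phi$ is a Meir-Keeler contraction on $C$ and* (C1), (C2) *hold, then the sequence*
$$z_0\in C,\qquad z_{n+1}=S_N\bigl(\alpha_n\phi z_n+(1-\alpha_n)z_n\bigr)\tag{1.3}$$
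*converges strongly to a point $x^*\in S$ with $Q\phi x^*=x^*$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $S$.*

The proof in [9], like the shortest route to the theorem that we know from the literature, has three stages.

1. One proves that the implicit path $x_t=tu+(1-t)S_Nx_t$ converges as $t\to0$. This is Reich's theorem [10]; see also Takahashi and Ueda [11]. A short proof is due to Morales [12] and is presented in [13, Section 3].
2. One compares the iteration with constant anchor $u$ to this path, by a double limit in $n$ and $t$, following Shioji and Takahashi [14] and Xu [15].
3. One takes a fixed point $x^*$ of $Q\phi$ and compares (1.3) to the iteration with anchor $\phi x^*$. This is Suzuki's reduction [16].

Chancelier [17] gives a streamlined treatment of the last two stages, with the first quoted.

In this paper we replace all three stages by one estimate for the sequence (1.3) itself. We average the squared distances from the iterates to a ball of radius $\varepsilon$, with weights proportional to $\alpha_n$, and choose the center $p$ of the ball to minimize the upper limit of these averages. Comparing $p$ with a nearby point of the segment $[p,\phi p]$ gives $\limsup_n\|z_n-p\|\le\varepsilon$. Thus $\{z_n\}$ is a Cauchy sequence, and its limit does not have to be known in advance. The fixed point property of $C$ is not used. That it can be omitted in strictly convex spaces is not new; see [17, Section 1].

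The closest earlier argument is Morales's proof of the first stage. It minimizes an asymptotic radius in the sense of Edelstein [18] and perturbs the minimizer toward the anchor, and we borrow both ideas. Similar functionals, usually formed with a Banach limit, have also been attached to explicit iterations. What we add is the averaging (3.4), whose weights match those of the iteration, and the resulting cancellation (3.7). We have not found these in the literature. The remaining ingredients are standard, and we include their proofs.

## 2 Preliminaries

The norm of $E$ is *uniformly Gâteaux differentiable* if, for every $h\in E$, the quotient $(\|e+th\|-1)/t$ converges as $t\to0$, uniformly over unit vectors $e$. In that case $j$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$, it is norm-to-weak\* continuous, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle.\tag{2.1}$$
In a reflexive space, a continuous convex function that tends to infinity with $\|x\|$ attains its minimum on every nonempty closed convex set. If the space is also strictly convex, such a set has exactly one point nearest to a given point.

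Let $C\subset E$ be nonempty, closed and convex. We write $F(T)$ for the fixed point set of $T:C\to C$. A retraction $Q$ of $C$ onto a subset is *sunny* if $Q(Qu+t(u-Qu))=Qu$ whenever $t\ge0$ and $Qu+t(u-Qu)\in C$. A mapping $\phi:C\to C$ is a *Meir-Keeler contraction* [19] if for every $\varepsilon>0$ there is $\delta>0$ such that
$$\|x-y\|<\varepsilon+\delta\quad\Longrightarrow\quad\|\phi x-\phi y\|<\varepsilon.$$
Taking $\varepsilon=\|x-y\|$ shows that $\|\phi x-\phi y\|<\|x-y\|$ for $x\ne y$.

We need four elementary lemmas. The first is a form of Xu's lemma [15].

**Lemma 2.1** *Let $\beta_n\in[0,1]$ and $\sigma_n\ge0$ satisfy $\sum\beta_n=\infty$ and $\sum\sigma_n<\infty$, and let $\{b_n\}$ be bounded. If a real sequence $\{u_n\}$ satisfies*
$$u_{n+1}\le(1-\beta_n)u_n+\beta_nb_n+\sigma_n$$
*for all large $n$, then $\limsup_nu_n\le\limsup_nb_n$.*

*Proof* Let $b>\limsup_n b_n$. For all large $m$ and all $n>m$, induction gives
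$$u_n-b\le|u_m-b|\prod_{k=m}^{n-1}(1-\beta_k)+\sum_{k=m}^{n-1}\sigma_k.$$
Let $n\to\infty$ and then $m\to\infty$. □

The next lemma is a variant of [16, Proposition 2]; compare the subdivision argument in [20, Lemma 2.2].

**Lemma 2.2** *Let $\phi$ be a Meir-Keeler contraction on $C$. For every $\varepsilon>0$ there is $c\in(0,1)$ such that*
$$\|\phi x-\phi y\|\le(1-c)\|x-y\|+c\varepsilon\qquad(x,y\in C).\tag{2.2}$$

*Proof* By the definition, there is $\ell\in(\varepsilon/2,\varepsilon]$ such that points at distance $\ell$ have images at distance at most $\varepsilon/2$. Define $c\in(0,1)$ by $(1-c)\ell=\varepsilon/2$. Let $d=\|x-y\|$, and cut the segment $[x,y]$ into $k=\lfloor d/\ell\rfloor$ pieces of length $\ell$ and a remainder. Since $\phi$ is nonexpansive and $k\ell\ge d-\varepsilon$,
$$\|\phi x-\phi y\|\le k(1-c)\ell+(d-k\ell)\le d-c(d-\varepsilon).\qquad\square$$

For $\varepsilon>0$, let
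$$\psi(v)=(\|v\|-\varepsilon)_+^2,\qquad\text{where } t_+=\max\{t,0\}.\tag{2.3}$$
This function is convex, nondecreasing in $\|v\|$, and Lipschitz on bounded sets.

**Lemma 2.3** *Suppose that the norm of $E$ is uniformly Gâteaux differentiable. For $h\in E$ and a bounded sequence $\{v_n\}\subset E$, the quantity*
$$\eta(s)=\sup_n\bigl[\psi(v_n+sh)+\psi(v_n-sh)-2\psi(v_n)\bigr]$$
*satisfies $\eta(s)/s\to0$ as $s\downarrow0$.*

*Proof* Convexity gives $\eta\ge0$. The function $t\mapsto(t-\varepsilon)_+^2$ has the $2$-Lipschitz derivative $2(t-\varepsilon)_+$, so the bracket is at most
$$2(\|v_n\|-\varepsilon)_+\bigl(\|v_n+sh\|+\|v_n-sh\|-2\|v_n\|\bigr)+2s^2\|h\|^2.$$
The first term vanishes if $\|v_n\|\le\varepsilon$. Otherwise put $e=v_n/\|v_n\|$ and $t=s/\|v_n\|\le s/\varepsilon$. Then
$$\frac{\|v_n+sh\|+\|v_n-sh\|-2\|v_n\|}{s}=\frac{\|e+th\|-1}{t}-\frac{\|e-th\|-1}{-t},$$
which tends to $0$ as $s\downarrow0$, uniformly in these $n$. □

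The last lemma goes back to Bruck [21]; see also [7].

**Lemma 2.4** *Let $E$ be smooth and strictly convex, and let $A_1,\dots,A_N$ be accretive operators satisfying* (1.2). *Then each $J^{A_i}$ is a nonexpansive self-mapping of $C$ with fixed point set $A_i^{-1}0$, and $S_N$ is a nonexpansive self-mapping of $C$ with $F(S_N)=S$.*

*Proof* If $x\in x'+A_ix'$ and $y\in y'+A_iy'$, accretivity gives $\|x'-y'\|^2\le\langle x-y,j(x'-y')\rangle$, so $\|x'-y'\|\le\|x-y\|$. Hence $J^{A_i}$ is single-valued and nonexpansive. By (1.2) it maps $C$ into $C$, and its fixed points are the zeros of $A_i$. It follows that $S_N:C\to C$ is nonexpansive and $S\subset F(S_N)$.

Let $x\in F(S_N)$ and $w\in S$. Then
$$x-w=a_0(x-w)+\sum_{i=1}^Na_i(J^{A_i}x-w)$$
is a convex combination, with positive coefficients, of vectors of norm at most $\|x-w\|$. By strict convexity all of them equal $x-w$, so $x\in S$. □

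## 3 Main results

Throughout this section, $E$ is a reflexive, strictly convex real Banach space with a uniformly Gâteaux differentiable norm, $C\subset E$ is nonempty, closed and convex, $\phi$ is a Meir-Keeler contraction on $C$, and $\{\alpha_n\}\subset(0,1)$ satisfies (C1). Given a nonexpansive mapping $T:C\to C$ with $F(T)\ne\emptyset$ and a point $z_0\in C$, we consider
$$y_n=\alpha_n\phi z_n+(1-\alpha_n)z_n,\qquad z_{n+1}=Ty_n.\tag{3.1}$$

We begin with the usual estimates; compare [15, 22].

**Proposition 3.1** *The sequence $\{z_n\}$ is bounded. If* (C2) *holds, then $\|z_n-Tz_n\|\to0$.*

*Proof* Let $\varepsilon>0$, and take $c$ from Lemma 2.2. For $w\in F(T)$,
$$\|z_{n+1}-w\|\le\|y_n-w\|\le(1-c\alpha_n)\|z_n-w\|+c\alpha_n\bigl(\varepsilon+\|\phi w-w\|/c\bigr).$$
By Lemma 2.1, $\{z_n\}$ is bounded, so $K=\sup_n\|\phi z_n-z_n\|$ is finite. From
$$y_n-y_{n-1}=(1-\alpha_n)(z_n-z_{n-1})+\alpha_n(\phi z_n-\phi z_{n-1})+(\alpha_n-\alpha_{n-1})(\phi z_{n-1}-z_{n-1})$$
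and (2.2), we obtain
$$\|z_{n+1}-z_n\|\le(1-c\alpha_n)\|z_n-z_{n-1}\|+c\alpha_n\varepsilon+K|\alpha_n-\alpha_{n-1}|.$$
Under (C2) the last term is summable or is $o(\alpha_n)$. In either case Lemma 2.1 gives $\limsup_n\|z_{n+1}-z_n\|\le\varepsilon$. Hence $z_{n+1}-z_n\to0$, and it remains to note that $\|z_{n+1}-Tz_n\|\le K\alpha_n\to0$. □

The next proposition contains the main argument.

**Proposition 3.2** *If $\|z_n-Tz_n\|\to0$, then $\{z_n\}$ converges strongly to a point $x^*\in F(T)$, and*
$$\langle x^*-\phi x^*,j(x^*-w)\rangle\le0\qquad\text{for all }w\in F(T).\tag{3.2}$$

*Proof* Fix $\varepsilon>0$, take $c$ from Lemma 2.2, and define $\psi$ by (2.3). Inequality (2.2) says that $\|\phi x-\phi y\|-\varepsilon\le(1-c)(\|x-y\|-\varepsilon)$. Therefore
$$\psi(\phi x-\phi y)\le(1-c)\psi(x-y).\tag{3.3}$$
Put $\beta_n=c\alpha_n/2$. For $x\in C$, define $f_0(x)=\psi(z_0-x)$ and
$$f_{n+1}(x)=(1-\beta_n)f_n(x)+\beta_n\psi(z_n-x),\qquad f(x)=\limsup_{n\to\infty}f_n(x).\tag{3.4}$$

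*Step 1. Some fixed point $p$ of $T$ minimizes $f$ on $C$.*

Each $f_n$ is a convex combination of the functions $\psi(z_k-\cdot)$, and $\{z_k\}$ is bounded. Hence $f$ is finite, convex and Lipschitz on bounded sets, and it tends to infinity with $\|x\|$. Its set $M$ of minimizers is thus nonempty, closed and convex.

Since $\|z_n-Tx\|\le\|z_n-x\|+\|z_n-Tz_n\|$, we have
$$\limsup_n\,[\psi(z_n-Tx)-\psi(z_n-x)]\le0.$$
Lemma 2.1, applied to $u_n=f_n(Tx)-f_n(x)$, gives $f(Tx)\le f(x)$. So $T(M)\subset M$. Choose $w\in F(T)$, and let $p$ be the unique point of $M$ nearest to $w$. Then $Tp\in M$ and $\|Tp-w\|\le\|p-w\|$, whence $Tp=p$.

*Step 2. We have $\limsup_n\|z_n-p\|\le\varepsilon$.*

Write $y_n-p=v_n+\alpha_nh$, where
$$h=\phi p-p,\qquad v_n=(1-\alpha_n)(z_n-p)+\alpha_n(\phi z_n-\phi p).$$
Then $v_n-(z_n-p)\to0$. By convexity and (3.3),
$$\psi(v_n)\le(1-2\beta_n)\psi(z_n-p).\tag{3.5}$$
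Let $\eta$ be the function of Lemma 2.3 for $h$ and $\{v_n\}$. Fix $s\in(0,1)$, and put $q=p+sh\in C$. As soon as $\alpha_n\le s$, the inequality $\|z_{n+1}-p\|\le\|y_n-p\|$ and the convexity of $\psi$ give
$$\begin{aligned}\psi(z_{n+1}-p)&\le\psi(v_n+\alpha_nh)\\&\le\psi(v_n)+\frac{\alpha_n}{s}\bigl[\psi(v_n+sh)-\psi(v_n)\bigr]\\&\le\psi(v_n)+\frac{\alpha_n}{s}\bigl[\psi(v_n)-\psi(v_n-sh)+\eta(s)\bigr].\end{aligned}$$
Since $\psi$ is Lipschitz on bounded sets,
$$\psi(v_n)-\psi(v_n-sh)=\psi(z_n-p)-\psi(z_n-q)+e_n,\qquad e_n\to0.$$
Insert this and (3.5), and multiply by $\lambda=cs/2\in(0,1)$. As $\lambda\alpha_n/s=\beta_n$, we get
$$\lambda\psi(z_{n+1}-p)\le(1-\beta_n)\lambda\psi(z_n-p)+\beta_n\bigl[(1-\lambda)\psi(z_n-p)-\psi(z_n-q)+\eta(s)+e_n\bigr].\tag{3.6}$$
Now set
$$G_n=\lambda\psi(z_n-p)+f_n(q)-(1-\lambda)f_n(p).$$
Add to (3.6) the recursion (3.4) at $q$, and subtract $1-\lambda$ times the recursion at $p$. The two $\psi$-terms in the bracket cancel, leaving
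$$G_{n+1}\le(1-\beta_n)G_n+\beta_n\bigl(\eta(s)+e_n\bigr).\tag{3.7}$$
By Lemma 2.1, $\limsup_nG_n\le\eta(s)$. Consequently
$$\limsup_{n\to\infty}\bigl[\lambda\psi(z_n-p)+f_n(q)\bigr]\le(1-\lambda)f(p)+\eta(s).\tag{3.8}$$

Both terms on the left are nonnegative. Dropping the first and using $f(p)\le f(q)$, we find that
$$f(p)\le\frac{\eta(s)}{\lambda}=\frac{2\eta(s)}{cs}.$$
Here $f$, $p$ and $c$ do not depend on $s$, so Lemma 2.3 gives $f(p)=0$. Dropping the second term in (3.8) now yields $\limsup_n\psi(z_n-p)\le2\eta(s)/(cs)$ for every $s\in(0,1)$. Hence $\psi(z_n-p)\to0$, which is the claim.

*Step 3. Convergence.*

By Step 2, $\limsup_{m,n\to\infty}\|z_m-z_n\|\le2\varepsilon$. Since $\varepsilon$ was arbitrary, $\{z_n\}$ converges to some $x^*\in C$, and $Tx^*=x^*$ because $z_n-Tz_n\to0$. For $w\in F(T)$, (2.1) gives
$$\|z_{n+1}-w\|^2\le\|y_n-w\|^2\le\|z_n-w\|^2+2\alpha_n\langle\phi z_n-z_n,j(y_n-w)\rangle.$$
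The pairing tends to $\langle\phi x^*-x^*,j(x^*-w)\rangle$. If this limit were negative, $\sum\alpha_n=\infty$ would force $\|z_n-w\|^2\to-\infty$. This proves (3.2). □

We can now construct the retraction and identify the limit, using Bruck's variational description of sunny retractions [23].

**Theorem 3.3** *Under the standing assumptions of this section, there is a unique sunny nonexpansive retraction $Q$ of $C$ onto $F(T)$. If* (C2) *holds, the sequence* (3.1) *converges strongly to the unique point $x^*$ with $Q\phi x^*=x^*$.*

*Proof* For $u\in C$, consider the problem of finding $\bar u\in F(T)$ such that
$$\langle\bar u-u,j(\bar u-w)\rangle\le0\qquad\text{for all }w\in F(T).\tag{3.9}$$
Propositions 3.1 and 3.2, applied to the constant mapping with value $u$ and the parameters $1/(n+2)$, provide a solution. If $\bar u$ and $\bar v$ are solutions for $u$ and $v$, adding their inequalities with $w=\bar v$ and $w=\bar u$ gives
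$$\|\bar u-\bar v\|^2\le\langle u-v,j(\bar u-\bar v)\rangle\le\|u-v\|\,\|\bar u-\bar v\|.$$
Thus the solution $Qu=\bar u$ is unique, and $Q$ is nonexpansive. Each $u\in F(T)$ solves its own problem, so $Q$ is a retraction. Replacing $u$ by $\bar u+t(u-\bar u)$ multiplies the left side of (3.9) by $t$, so $Q$ is sunny.

If $P$ is any sunny nonexpansive retraction of $C$ onto $F(T)$, then
$$\|Pu-w\|^2\le\|Pu+t(u-Pu)-w\|^2\qquad(w\in F(T),\ 0\le t\le1).$$
Differentiating at $t=0$ shows that $Pu$ solves (3.9). Hence $P=Q$.

Finally, under (C2), Propositions 3.1 and 3.2 give $z_n\to x^*$, and (3.2) says exactly that $x^*=Q\phi x^*$. The mapping $Q\phi$ strictly decreases positive distances, so it has no other fixed point. □

Taking $T=S_N$, we obtain Theorem 1.1 without the fixed point property among the hypotheses.

**Theorem 3.4** *Under the standing assumptions on $E$, $C$, $\phi$ and $\{\alpha_n\}$, let $A_1,\dots,A_N$ be accretive operators satisfying* (1.2), *and suppose that* (C2) *holds. Then there is a unique sunny nonexpansive retraction $Q$ of $C$ onto $S$, and the sequence* (1.3) *converges strongly to the unique $x^*\in S$ with $Q\phi x^*=x^*$.*

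*Proof* Combine Lemma 2.4 and Theorem 3.3. □

A constant $\phi$ gives [9, Theorem 3.4]. The choice $T=J^{A_1}$ gives the following result.

**Corollary 3.5** *For $N=1$, Theorem 3.4 remains true with $J^{A_1}$ in place of $S_N$.*

**Remark 3.6** In Propositions 3.1 and 3.2 and Theorem 3.3, strict convexity serves only to find a fixed point in the bounded closed convex set $M$. It can be replaced there by the assumption that nonempty bounded closed convex subsets of $C$ have the fixed point property for nonexpansive mappings. The preprint [24] announces this property for all reflexive spaces; nothing above depends on it.

**Remark 3.7** Condition (C2) is used only to obtain $z_{n+1}-z_n\to0$. In Theorem 3.4 it can be removed by a known device (see [25]), at the cost of quoting Suzuki's lemma [26]. That lemma states that if $\{z_n\}$ and $\{w_n\}$ are bounded sequences in a Banach space, $0<a<1$, $z_{n+1}=az_n+(1-a)w_n$, and
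$$\limsup_n\bigl(\|w_{n+1}-w_n\|-\|z_{n+1}-z_n\|\bigr)\le0,$$
then $w_n-z_n\to0$. Write $S_N=a_0I+(1-a_0)U$ with $U$ nonexpansive. Since $y_n-z_n\to0$, the lemma applies with $a=a_0$ and $w_n=Uy_n+\frac{a_0}{1-a_0}(y_n-z_n)$, and it gives $z_{n+1}-z_n\to0$.

## 4 Applications

The two applications in [9, Section 4] follow as they do there. Let $H$ be a real Hilbert space, let $\phi$ be a Meir-Keeler contraction on $H$, and let $\{\alpha_n\}\subset(0,1)$ satisfy (C1) and (C2). Given $z_0\in H$, write $y_n=\alpha_n\phi z_n+(1-\alpha_n)z_n$. By Minty's theorem, a maximal monotone operator $B$ on $H$ satisfies $R(I+rB)=H$ for all $r>0$. So Corollary 3.5 applies with $C=H$ whenever $B$ has a zero.

**Theorem 4.1** *Let $g:H\to(-\infty,\infty]$ be a proper, lower semicontinuous convex function that attains its minimum. Then the sequence defined by*
$$z_{n+1}=\operatorname*{argmin}_{z\in H}\Bigl\{g(z)+\tfrac12\|z-y_n\|^2\Bigr\}$$
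*converges strongly to a minimizer of $g$.*

*Proof* The subdifferential $\partial g$ is maximal monotone [27], its zeros are the minimizers of $g$, and $z_{n+1}=J^{\partial g}y_n$. □

**Theorem 4.2** *Let $D\subset H$ be nonempty, closed and convex, and let $A:D\to H$ be monotone and hemicontinuous. Suppose that the set*
$$VI(D,A)=\{x\in D:\langle y-x,Ax\rangle\ge0\text{ for all }y\in D\}$$
*is nonempty. Let $z_{n+1}$ be the unique point of $D$ such that*
$$\langle y-z_{n+1},Az_{n+1}+z_{n+1}-y_n\rangle\ge0\qquad\text{for all }y\in D.$$
*Then $\{z_n\}$ converges strongly to a point of $VI(D,A)$.*

*Proof* Let $N_D$ be the normal cone operator of $D$. The operator $B=A+N_D$, with domain $D$, is maximal monotone [28]. Its zero set is $VI(D,A)$, and the condition on $z_{n+1}$ means that $z_{n+1}=J^By_n$. □
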